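# Learning wide LSTMs with deeply hidden units: polynomial-time recovery from a scalar output

Claude

*Autonomous unpublished manuscript*

**Abstract.** Mixture-of-Experts (MoE) is often studied as the simplest building block of gated recurrent networks. We give a polynomial-time algorithm that recovers every weight of a Long Short-Term Memory (LSTM) network from Gaussian inputs and a noisy scalar label, with the state never observed. The width may be any fixed polynomial in the input dimension. Most units may be disconnected from the output, provided each reaches it along a path of bounded length. No contraction is assumed. The main tool is a transformation of the label that simulates setting all gates to prescribed values, including values that no input can produce. It turns the recurrent input of a gate into a new label, and so exposes the network one level at a time.

## 1 Introduction

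An LSTM (Hochreiter & Schmidhuber, 1997; Gers et al., 2000) with $k\ge2$ units maps inputs $x_t\in\mathbb R^d$ to states $c_t,h_t\in\mathbb R^k$. Unit $j$ has four gates $a\in\{i,f,g,o\}$. With $\sigma$ the logistic function,
$$
\begin{aligned}
a_{t,j}&=\sigma(\langle w_j^a,x_t\rangle+s_{t,j}^a),& s_{t,j}^a&=\langle U_j^a,h_{t-1}\rangle+b_j^a,\\
c_{t,j}&=f_{t,j}c_{t-1,j}+i_{t,j}(2g_{t,j}-1),& h_{t,j}&=o_{t,j}\tanh c_{t,j}.
\end{aligned}\tag{1}
$$
This is the usual cell, since $2\sigma(u)-1=\tanh(u/2)$. A sample is an input sequence with one label $y=\langle v,h_T\rangle+v_0+\text{noise}$. The goal is to learn $(w,U,b,v,v_0)$.

Makkuva et al. (2019) studied MoE as a first step towards such networks. They described a gridlock, in which the experts and the gates are each easy to learn once the other is known, and broke it by transforming the label. Recurrence has a gridlock of its own. Fitting the weights requires the states, and computing the states requires the weights. This raises the question:

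*Can a wide gated recurrent network be recovered efficiently, including the units that the output does not read?*

Our contributions are as follows.

**1) Polynomial-time recovery.** Under Assumptions 1–4 below, all weights of (1) can be learned in polynomial time (Theorem 3). For random input weights this allows $k=d^{\gamma}$ units, for any fixed $\gamma$.

**2) Deeply hidden units.** Each unit needs only a path of bounded length to the output. The noisy activity of a single unit therefore suffices to recover a densely connected network. The result also covers stacks of any fixed depth with a one-step delay between layers (as in Turek et al., 2020) and the input fed to every layer (as in Graves, 2013).

**3) Simulated interventions.** We construct polynomially bounded weights on the samples that evaluate the network with all $4k$ gates held open or shut (Theorem 2).

**Related work.** The MoE guarantees of Makkuva et al. (2019; 2020) and Candocia et al. (2026) concern models without state. Sedghi & Anandkumar (2016) learn recurrent networks with polynomial activations, under rank and spectral norm conditions. Oymak (2018), Bahmani & Romberg (2019) and Sattar & Oymak (2020) learn nonlinear state equations from observed states, and Oymak lists hidden states as an open problem. Albertini & Sontag (1993) prove identifiability for ungated recurrent networks. We know of no published polynomial-time recovery guarantee for LSTMs.

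Several of our ingredients have precedents. Score-function moments for networks are due to Janzamin et al. (2015). Our matrix pencil adapts Jennrich's method (Leurgans et al., 1993) to block terms (De Lathauwer, 2008), with the tensor lifting of Bhaskara et al. (2014). Fefferman (1994) identified weights through the complex periodic structure of the sigmoid. Moitra & Saks (2013) built estimators by linear programming duality.

**Notation.** $W_j$ is the matrix with rows $w_j^a$, $S_j$ is its row space, and $W$ stacks all the $W_j$. $\mathrm{Sym}^r(S)$ denotes symmetric $r$-tensors on $S$, with the Frobenius norm. $T(A)$ is the contraction of $T$ with $A$, and $A(\partial)F=\langle A,\nabla^rF\rangle$. We write $\gamma_d$ for the standard Gaussian density, $\mathcal S_r=(-1)^r\nabla^r\gamma_d/\gamma_d$, and $\iota=\sqrt{-1}$. The $\sigma$-field $\mathcal F_t$ is generated by the inputs and states up to time $t$.

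## 2 Algorithms

**Issues with tensor methods.** Stein's lemma gives $\mathbb E[y\,\mathcal S_r(x_T)]=\sum_jv_jT_{r,j}$ with $T_{r,j}\in\mathrm{Sym}^r(S_j)$. These blocks are not of rank one, and they depend on the unknown law of the state. Units with $v_j=0$ contribute no block at all.

**Issues with conditioning.** One could try to select samples whose inputs force a known state. Such inputs are typically exponentially rare. When $k\gg d$, most gate patterns are produced by no input at all.

### 2.1 The proposed algorithm for learning LSTMs

Put $P=\sigma(Wx_t)\in[0,1]^{4k}$. A gate equals $m_s(p)$, where $p$ is its coordinate of $P$, $s$ is its recurrent input, and
$$m_s(p)=\frac{pe^s}{1-p+pe^s}.$$
Given the past, the output is thus an analytic function on the whole cube, and it is a sum over units. Since $m_s(0)=0$ and $m_s(1)=1$, the gates at a vertex of the cube do not depend on the state.

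#### Step 1: Estimation of input weights

A random matrix pencil isolates each $S_j$. Where the four gates of unit $j$ saturate, its mean response is asymptotically a series in exponentials, and so is nearly periodic in imaginary directions. The periods determine $W_j$, whatever the law of the state.

#### Step 2: Transformation of the label

For a smooth function $\phi$ on $[0,1]$ define
$$\mathcal I(\phi)=\int_0^1\frac{\phi(p)-(1-p)\phi(0)-p\phi(1)}{p(1-p)}\,dp .$$
This functional annihilates constants, and $|\mathcal I(\phi)|\le\frac12\sup|\phi''|$. Substituting $p=\sigma(u)$ gives
$$\mathcal I(\phi\circ m_s)-\mathcal I(\phi)=\int_{\mathbb R}[\phi(\sigma(u+s))-\phi(\sigma(u))]\,du=s\,[\phi(1)-\phi(0)].\tag{2}$$
Applying $\mathcal I$ along an edge of the cube therefore returns $s=\langle U_j^a,h_{t-1}\rangle+b_j^a$, which is another linear readout of the network. We realize $\mathcal I$ by multiplying the label by a function $\Lambda(x_t)$, called a *probe*.

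**Algorithm 1 (Learning the LSTM).**

1. Start with the label $y$.
2. For $n=0,\dots,L$, and for each current label:
   - find the input weights of the units it reads;
   - identify the four gates of each new unit;
   - turn the recurrent inputs of the new units' $i,g,o$ gates into the labels of round $n+1$.
3. Use probes to set the state to known values, and read off $U,b,v,v_0$.

## 3 Theoretical analysis

Fix constants $K\ge 1$, $\ell\ge1$ and $L\ge0$. The parameter $\lambda\in(0,1]$ may be inverse polynomial. We assume the following.

1. The last $L+2$ inputs are i.i.d. $\mathcal N(0,I_d)$ and independent of the earlier history, which is otherwise arbitrary. The noise has mean zero given $\mathcal F_T$ and variance at most $\lambda^{-2}$. All entries of $U,b,v,v_0$ have magnitude at most $1/\lambda$.
2. (a) The eight input vectors of any two units form a matrix with singular values in $[1/K,K]$. (b) Every $B\in\mathrm{Sym}^\ell(S_j)$ has distance at least $\lambda\|B\|$ from $\sum_{j',j''\ne j}\mathrm{Sym}^\ell(S_{j'}+S_{j''})$.
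3. At the last $L+2$ times, $\mathbb E\exp(Z^2/K^2)\le2$ for each $Z=s_{t,j}^a$ and each $Z=\log(1+|c_{t-1,j}|)$.
4. Every unit is the last member of a sequence $j_0,\dots,j_n$ with $n\le L$, $|v_{j_0}|\ge\lambda$, and $\max_{a\in\{i,g,o\}}|U^a_{j_m,j_{m+1}}|\ge\lambda$ for all $m<n$.

**Remark.** For $\ell=1$, Assumption 2(b) is quantitative linear independence. Larger $\ell$ permits $k\gg d$. Assumption 3 limits saturation and does not require the network to forget its past. The next proposition gives examples.

**Proposition 1.** *(a) Suppose the $w_j^a$ are i.i.d. $\mathcal N(0,I_d/d)$, $k\le d^\gamma$ and $\ell>6\gamma$. Then Assumption 2 holds with $K=2$ and $\lambda=1/2$, with probability $1-o(1)$.*

*(b) Suppose all inputs are i.i.d. standard Gaussian, the initial state is zero, $\|w_j^a\|\le B$, and $\|U_j^a\|_1+|b_j^a|\le B$. Then Assumption 3 holds for all $T$, with $K$ depending only on $B$.*

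Let $\varepsilon\in(0,1)$ and $N=2dk/(\lambda\varepsilon)$. Constants $C$ depend only on $K,\ell,L$ and may change from line to line. Running times count real arithmetic operations and samples.

A *label for $(v,v_0)$ at time $t$* is a procedure that, given $\delta$, constructs in time $(N/\delta)^C$ an efficiently computable function $Y$ of one sample with
$$\|Y\|_2\le(N/\delta)^C,\qquad \big\|\mathbb E[Y\mid\mathcal F_t]-\langle v,h_t\rangle-v_0\big\|_2\le\delta .$$
Here $(v,v_0)$ is any unknown vector with entries bounded by $1/\lambda$.

**Theorem 1 (Recovery of input weights).** *Suppose we have a label for $(v,v_0)$ at a time $t\ge T-L$, and let $\theta,\delta\in(0,1)$. In time $(N/\theta\delta)^C$ and with probability $1-\delta$, one can list a set of units that contains every $j$ with $|v_j|\ge\theta$, and only units with $|v_j|\ge\lambda\theta/C$. The four input vectors of each listed unit are found to accuracy $\delta$, up to order and signs.*

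*Proof (Sketch).* At any value of the pencil parameter at most one block is nearly singular, however unequal the $v_j$ are. A compactness argument then locates $W_j$ roughly, and a search for periods locates it precisely. See Appendix C. ∎

Consider a random function $G_\omega$ of the cube coordinates of at most two units. Call it *tame* if it is holomorphic and bounded by $e^\rho$ within sup-distance $e^{-\rho}$ of the cube, where $\rho=\rho(\omega)\ge1$ and $\mathbb E\exp(\rho^2/K_1)\le2$. Here $K_1$ is a sufficiently large constant depending on $K$. A *tame sum* is a linear combination of tame functions whose coefficients have $\ell_1$ norm at most $N^2$.

**Theorem 2 (Probes).** *Let $J$ be a set of units whose input vectors are known to accuracy $(\delta/N)^C$, up to order and signs. Let $\mathcal L$ be evaluation at a vertex of their cube, or $\mathcal I$ along an edge. In time $(N/\delta)^C$ and with probability $1-\delta$, one can construct $\Lambda$ with $|\Lambda|\le(N/\delta)^C$ such that every tame sum on $J$ satisfies*
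$$\big\|\mathbb E_{x\sim\mathcal N(0,I_d)}[\Lambda(x)G_\omega(\sigma(Wx))]-\mathcal LG_\omega\big\|_{L^2(\omega)}\le\delta .$$

*Proof (Sketch).* Differential operators of order $2\ell$ isolate pairs of units, and they can be inverted stably on polynomials in $P$. Duality then gives $\Lambda$. See Appendix D. ∎

The model is unchanged by permuting its units. It is also unchanged by negating a unit's state together with its $g$-gate weights and its outgoing weights.

**Theorem 3 (Recovery of the network).** *For each $K,\ell,L$ there is an algorithm with the following guarantee under Assumptions 1–4. It uses $(2dk/\lambda\varepsilon)^C$ independent samples and operations. With probability at least $0.9$, it returns all of $w,U,b,v,v_0$ to accuracy $\varepsilon$, up to these symmetries.*

The proof is in Appendix E.

**Remark.** In the setting of Proposition 1(b), one labelled trajectory of polynomial length with independent noise also suffices. The exponent must grow with $L$, since $\Omega(\lambda^{-2L})$ samples can be necessary. Both statements are proved in Appendix F.

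## 4 Discussion

Label transformations can recover a gated recurrent network even when it is much wider than its input and mostly invisible at its output. The guarantee is theoretical, and we report no experiments. The exponent, and a finite table used by the algorithm, come from compactness and are not explicit. Every unit must also receive the input, so conventional stacks whose upper layers see only the layer below are not covered. Those stacks, and unknown input distributions, remain open here.

# Appendix

**Organization.** Appendix A collects tools, and Appendix B studies a single unit. Appendices C, D and E prove Theorems 1, 2 and 3. Appendix F proves the remaining claims of Section 3.

## A Toolbox

**Moments.** Integration by parts gives
$$\mathbb E[\psi\,A(\partial)F]=\mathbb E[F\,A(-\partial)(\psi\gamma_d)/\gamma_d].\tag{3}$$
Given a label, let $F(x)=\mathbb E[\langle v,h_t\rangle+v_0\mid x_t=x]$. For efficiently computable $\psi$, we can estimate $\mathbb E[F\psi]$ to accuracy $\eta$, with failure probability $\eta$, in time $\mathrm{poly}(N,\|\psi\|_2,1/\eta)$. Indeed, clipping $\psi$ at level $B$ changes it by at most $\|\psi\|_2^2/B$ in $L^1$. We then average $Y\psi(x_t)$ and apply Chebyshev's inequality.

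**Separation.** For $r\ge\ell$ and $B_j\in\mathrm{Sym}^r(S_j)$,
$$\Big\|\sum_jB_j\Big\|\ge\lambda\max_j\|B_j\|.\tag{4}$$
To see this, fix $r-\ell$ indices, apply Assumption 2(b), and sum the squares.

Every $B\in\mathrm{Sym}^\ell(S_j)$ has a *dual tensor* of norm at most $\|B\|/\lambda$. Its projection on $\mathrm{Sym}^\ell(S_j)$ is $B$, and it is orthogonal to the sum in Assumption 2(b). Explicitly, it is $QP_j(P_jQP_j)^{-1}B$, where $P_j$ projects on $\mathrm{Sym}^\ell(S_j)$ and $Q$ projects on the orthogonal complement of that sum.

**Polynomials.** We use three standard facts.

- (Carbery & Wright, 2001.) A degree-$D$ polynomial $p$ of a Gaussian vector satisfies $\Pr(|p|\le\eta\|p\|_2)=O(D\eta^{1/D})$.
- (Markov.) A degree-$n$ polynomial on $[0,1]$ satisfies $\|p'\|_\infty\le2n^2\|p\|_\infty$.
- (Bernstein.) Suppose a function is holomorphic and bounded by $B$ within distance $\eta\le1$ of $[0,1]^8$. Then its Chebyshev coefficient of multi-index $m$ is at most $2^8Be^{-\eta|m|/C}$.

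## B Properties of one unit

Fix a unit and a time. Let $\kappa=c_{t-1,j}$ and $\omega=(s^i,s^f,s^g,s^o,\kappa)$. Write $h_{t,j}=\Psi_\omega(\sigma(W_jx_t))$.

**Lemma 1.** *At the last $L+2$ times, $h_{t,j}$, $\tanh c_{t,j}$, $h_{t,j'}\tanh c_{t,j}$ and $\mathcal I(p\mapsto\tanh(pc_{t,j}))$ are tame functions of $\sigma(Wx_t)$. For $t\ge T-L$ we also have $\mathbb E\min(\kappa^2,1)\ge1/K_2$, where $K_2$ depends only on $K$.*

*Proof.* On $[0,1]$ the denominator of $m_s$ is at least $e^{-|s|}$. A complex displacement of size $\eta\le e^{-2|s|}/2$ therefore changes $m_s$ by at most $4e^{3|s|}\eta$. Take
$$\rho=C\Big(1+\sum_a|s^a|+\log(1+|\kappa|)\Big),$$
which is sub-Gaussian by Assumption 3. Displacements of size $e^{-\rho}$ move $c_{t,j}$ by at most $1/2$. On the strip $|\mathrm{Im}\,z|\le1/2$, both $\tanh$ and $\tanh''$ are bounded. This proves tameness, adding the two values of $\rho$ for a product.

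For the second claim write $\kappa=f\,c_{t-2,j}+i(2g-1)$, with gates taken at time $t-1$. Condition on $\mathcal F_{t-2}$, $\langle w^i,x_{t-1}\rangle$ and $\langle w^f,x_{t-1}\rangle$. With probability at least $1/2$, we have $i\ge1/C$, and the argument of $g$ is conditionally Gaussian with bounded mean and variance in $[K^{-2},K^2]$. Then, with conditional probability at least $1/C$, the number $2g-1$ has magnitude at least $1/2$ and the sign of $c_{t-2,j}$. On that event $|\kappa|\ge 1/C$. ∎

Call $(V,\mu)$ *admissible* if $V\in\mathbb R^{4\times4}$ has singular values in $[1/K,K]$, and $\mu$ is a law of $\omega$ satisfying Assumption 3 and $\mathbb E\min(\kappa^2,1)\ge1/K_2$. Its *profile* is $\varphi(Vx)$, where
$$\varphi(u)=\mathbb E_\mu\Psi_\omega(\sigma(u)).$$
The admissible set is compact, with the weak topology on $\mu$. Profiles are bounded by $1$ and depend continuously on $(V,\mu)$ in Gaussian $L^2$. By Cauchy's estimates, $\mathbb E_\mu\Psi_\omega$ is smooth on the closed cube, with uniform bounds on derivatives of each fixed order.

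**Lemma 2.** *For each $\tau\in\{\pm1\}^4$ there are coefficients $\alpha_{\tau,m}$, $m\in\mathbb N^4$, such that for all $u\in\mathbb R^4$ and integers $M\ge1$,*
$$\Big|\varphi(u)-\sum_{|m|<M}\alpha_{\tau,m}e^{-\sum_am_a\tau_au_a}\Big|\le e^{CM^2}\max_ae^{-M\tau_au_a}.$$
*For each gate $a$, some $\tau$ has $|\alpha_{\tau,e_a}|\ge1/C$. The alternating sum $\sum_\tau(\prod_a\tau_a)\alpha_{\tau,0}$ is nonzero.*

*Proof.* In the variables $\zeta_a=e^{-\tau_au_a}$, the function $\Psi_\omega$ is holomorphic and bounded by $e^\rho$ on $|\zeta_a|\le e^{-\rho}/2$. Its homogeneous Taylor part of degree $r$ is at most $e^\rho\beta^r$, where $\beta=2e^\rho\max_a\zeta_a$.

The remainder is at most $3e^\rho(2\beta)^M$. For $\beta\le1/2$ this follows by summing the tail. For $\beta>1/2$ it follows by summing the head and using $|\Psi_\omega|\le1$ on the cube. Averaging over $\omega$ proves the bound.

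The coefficients $\alpha_{\tau,e_a}$ include the following.

| Gate $a$ | Vertex $(i,f,g,o)$ | Coefficient |
|---|---|---|
| $o$ | $(1,0,1,0)$ | $\tanh(1)\,\mathbb Ee^{s^o}$ |
| $i$ | $(0,0,1,1)$ | $\mathbb Ee^{s^i}$ |
| $g$ | $(1,0,0,1)$ | $2\tanh'(1)\,\mathbb Ee^{s^g}$ |
| $f$ | $(1,1,g,1)$ | $-\mathbb E[e^{-s^f}\kappa\tanh'(\kappa+2g-1)]$ |

The first three are at least $1/C$. The two entries in the last row differ by
$$\mathbb E\big[e^{-s^f}\kappa\,(\tanh'(\kappa-1)-\tanh'(\kappa+1))\big].$$
The integrand is nonnegative, and by admissibility it exceeds $1/C$ with probability at least $1/C$.

The alternating sum equals $\mathbb E[\tanh(\kappa+1)-\tanh(\kappa-1)]-2\tanh1$. This is negative, because the integrand has its unique maximum at $\kappa=0$. ∎

**Lemma 3.** *(a) There are $r_0,C_0$ such that every admissible pair, with $T_r=\mathbb E\nabla^r[\varphi(Vx)]$, satisfies*
$$\sum_{r=3\ell}^{r_0}\|T_r(A)\|^2\ge\|A\|^2/C_0^2\qquad\text{for all }A\in\mathrm{Sym}^m(\mathbb R^4),\ \ell\le m\le2\ell .$$

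*(b) For every $\eta_0>0$ there are $r_1,\delta_1$ with the following property. Suppose that, for two admissible pairs and some $\alpha\in\mathbb R$, the Hermite projection of $\varphi(Vx)-\alpha\tilde\varphi(\tilde Vx)$ on degrees $\ell,\dots,r_1$ has norm at most $\delta_1$. Then $\|\tilde V-\Pi V\|\le\eta_0$ for some signed permutation $\Pi$.*

*Proof.* (a) Otherwise compactness gives an admissible pair and a tensor $A\neq0$ such that $A(\partial)\varphi$ is a polynomial, after the change of variables $u=Vx$.

Let $\chi=\partial_i\partial_f\partial_g\partial_o\varphi$. This function and its derivatives are integrable. So $A(\partial)\chi$ is an integrable polynomial, and hence zero. Taking Fourier transforms, $\langle A,\nu^{\otimes m}\rangle\hat\chi(\nu)=0$ for all $\nu$. But $\hat\chi$ is continuous, and $\hat\chi(0)$ is the nonzero alternating sum of Lemma 2. Hence $A=0$, a contradiction.

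(b) Take counterexamples with $r_1\to\infty$ and $\delta_1\to0$. By (a), $\alpha$ stays bounded and away from zero. In the limit, the difference of the profiles is a bounded polynomial. Thus
$$\varphi(u)=\alpha\tilde\varphi(Ru)+\text{const},\qquad R=\tilde VV^{-1}.$$
It suffices to show that $R$ is a signed permutation.

Off the coordinate hyperplanes, $\varphi(zu)\to\alpha_{\mathrm{sign}(u),0}$ as $z\to\infty$. Since the alternating sum is nonzero, this limit jumps across an open piece of each coordinate hyperplane. The same holds for $\tilde\varphi$. So $R$ permutes these hyperplanes, and is a permutation times a diagonal matrix.

Next, $\sup_{|u_a|=z}|\partial_a\varphi(u)|$ has exact order $e^{-z}$ as $z\to\infty$. The upper bound follows from smoothness on the cube, and the lower bound from $\alpha_{\tau,e_a}\ne0$. The same holds for $\tilde\varphi$, so the diagonal entries are $\pm1$. ∎

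## C Proof of Theorem 1

Replace $N$ by $N/\theta\delta$. We estimate all moments to an inverse polynomial accuracy $\eta$, chosen last. The factors $N^C$ below do not depend on $\eta$.

We have $F=v_0+\sum_jv_jF_j$, where $F_j$ is an admissible profile on $S_j$ by Lemma 1. Define
$$\mathsf T_j(A)=\big((\mathbb E\nabla^rF_j)(A)\big)_{3\ell\le r\le r_0},\qquad \mathsf T=\sum_jv_j\mathsf T_j .$$
The map $\mathsf T$ can be estimated by (3). If $A$ is symmetric of order between $\ell$ and $2\ell$, and $A_j$ is its projection on tensors over $S_j$, then Lemma 3(a) gives
$$\|A_j\|/C_0\le\|\mathsf T_j(A)\|\le C\|A_j\|.\tag{5}$$
Both (4) and (5) extend to complex tensors.

### C.1 Finding the subspaces

Draw independent standard Gaussian vectors $Z,Z'$. Regard $\mathsf T_j$ as a map on tensors of order $2\ell$, and put $X_j=\mathsf T_j^*Z$ and $X_j'=\mathsf T_j^*Z'$. View these as matrices on $\mathrm{Sym}^\ell(S_j)$. We can estimate
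$$X=\sum_jv_jX_j,\qquad X'=\sum_jv_jX_j'.$$
By (4) and (5), each pair $(X_j,X_{j'})$ has covariance between $\lambda^2/C$ and $C$ on its space of symmetric tensors.

Let $p_j(z)=\det(X_j-zX_j')$. Its leading coefficient, and the resultant of $p_j$ and $p_{j'}$, are homogeneous polynomials of bounded degree in these Gaussians. They are not identically zero. Indeed, the average of $e^{\otimes2\ell}$ over unit vectors $e\in S_j$ is a positive definite matrix, and suitable multiples of it give pencils with different roots.

Their $L^2$ norms are therefore at least $N^{-C}$, as one sees from their top Hermite components. By Carbery–Wright, with probability $1-\delta/2$ they all have magnitude at least $N^{-C}$, while $\|Z\|,\|Z'\|\le N^C$.

All roots then lie in a disc of radius $N^C$. The resultant is a combination of $p_j(z)$ and $p_{j'}(z)$ with coefficients bounded by $N^C$ on that disc. Consequently, **for each $z$ in the disc, all blocks $X_j-zX_j'$ except at most one have least singular value at least $N^{-C}$.**

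For each $z$ on an $\eta$-grid of the disc, proceed as follows. Let $\mathcal N_z$ be the span of the right singular vectors of $\hat X-z\hat X'$ with singular value at most $\sqrt\eta$. Choose a unit vector $\xi\in\mathcal N_z$ maximizing $\|\hat{\mathsf T}(\xi)\|$. Accept it if the maximum is at least $\lambda\theta/2C_0$.

*Soundness.* By (4), every unit $j'$ other than the exceptional unit $j$ has $|v_{j'}|\|\xi_{j'}\|\le N^C\sqrt\eta$. Acceptance then forces $|v_j|\|\xi_j\|\ge\lambda\theta/C$.

*Completeness.* Suppose $|v_j|\ge\theta$. Take a null vector of its block at a root of $p_j$, and let $\xi^*$ be its normalized dual tensor. Then $\|\mathsf T(\xi^*)\|\ge\lambda\theta/C_0$. At the nearest grid point, $\|(\hat X-z\hat X')\xi^*\|\le N^C\eta$, so $\xi^*$ is within $N^C\sqrt\eta$ of $\mathcal N_z$. This grid point is accepted, and $j$ is its exceptional unit.

For an accepted $\xi$, consider the quadratic form $e\mapsto\|\hat{\mathsf T}(\xi\otimes e)\|^2$ on $\mathbb R^d$. It is within $N^C\sqrt\eta$ of $v_j^2\|\mathsf T_j(\xi_j\otimes e)\|^2$. The latter vanishes on $S_j^\perp$. On unit vectors of $S_j$ it is at least $N^{-C}$, by (5) and the bound $\|\mathrm{sym}(\xi_j\otimes e)\|\ge\|\xi_j\|/C$.

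Its top four eigenvectors thus give $S_j$ with error $N^C\sqrt\eta$. Duplicates can be merged, since distinct subspaces are $1/C$ apart by Assumption 2(a).

### C.2 Isolating a unit

Let $\eta'=N^C\sqrt\eta$. For each $B$ in an orthonormal basis of $\mathrm{Sym}^\ell(\hat S_j)$, find $\xi$ such that:

- $\|\xi\|\le2/\lambda$;
- its projection on $\mathrm{Sym}^\ell(\hat S_j)$ is within $\eta'$ of $B$;
- $\hat{\mathsf T}(\xi)$ is within $\eta'$ of a family of tensors over $\hat S_j$.

This problem is convex, and a dual tensor is feasible. By (4) and (5), every solution has $|v_{j'}|\|\xi_{j'}\|\le N^C\eta'$ for all $j'\ne j$. Hence $\xi(\partial)F$ is uniformly within $N^C\eta'$ of $v_jB(\partial)F_j$.

By (3), we can now estimate $v_j\mathbb E[\psi\nabla^\ell F_j]$ for two kinds of $\psi$: polynomials of bounded degree, and $\psi=e^{\zeta\cdot x-\zeta\cdot\zeta/2}$ with complex $\zeta$ and $\|\zeta\|^2\le C\log N$. Any inverse polynomial accuracy is available by decreasing $\eta$. This also absorbs the difference between $S_j$ and $\hat S_j$, so we identify both with $\mathbb R^4$ and write $F_j(x)=\varphi(Vx)$.

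### C.3 Finding the gate vectors

Choose a small constant $\eta_0$ in Lemma 3(b). Fix finitely many admissible pairs whose Hermite projections on degrees $\ell,\dots,r_1$ form a $\delta_1/4$-net. This table depends only on $K$ and $\ell$.

Match the estimated projection of $v_jF_j$ against the table, up to scale. This gives $V_0$ with $\|V_0-V\|\le\eta_0$, after reordering and negating rows.

Define
$$H(\zeta)=v_j\mathbb E[\nabla^\ell F_j(x)\,e^{\zeta\cdot x-\zeta\cdot\zeta/2}],\qquad x_\tau=2DM\,V_0^{-1}\tau .$$
Here $D$ is a large constant, and $M=\lceil C\sqrt{\log N}\rceil$ is chosen after $D$. For small $\eta_0$ we have $\tau_a(Vx_\tau)_a\in[DM,3DM]$. Shifting the Gaussian gives
$$H(x_\tau+\iota z)=v_j\mathbb E\big[F_j(x_\tau+x)\,\nabla_\zeta^\ell e^{\zeta\cdot x-\zeta\cdot\zeta/2}\big|_{\zeta=\iota z}\big].$$

For real $z$ with $\|z\|\le C$, the weight in this expectation has bounded $L^2$ norm, and the expression is $C/\lambda$-Lipschitz in $z$. The remainder in Lemma 2 has $L^2$ norm at most $e^{(C-D)M^2}$. Writing $\nu=-V^\top(m_a\tau_a)_a$, we obtain
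$$H(x_\tau+\iota z)=v_j\sum_{|m|<M}\alpha_{\tau,m}\,e^{\|\nu\|^2/2+\nu\cdot x_\tau}\,\nu^{\otimes\ell}e^{\iota\nu\cdot z}+O(e^{-2M^2}).\tag{6}$$
The sum is periodic in $z$ under the lattice $2\pi V^{-1}\mathbb Z^4$.

Estimate $H$ to accuracy $e^{-2M^2}$ on grids of mesh $e^{-3M^2}$. In a small fixed neighbourhood of $2\pi V_0^{-1}e_a$, search for $\beta$ such that
$$\|\hat H(x_\tau+\iota(z+\beta))-\hat H(x_\tau+\iota z)\|\le e^{-M^2}$$
for all $\tau$ and all grid points with $\|z\|\le4\pi K$. By (6), the grid point nearest to $2\pi V^{-1}e_a$ passes.

Conversely, suppose $\beta$ passes. For each gate $a'$, choose $\tau$ as in Lemma 2, and take the Fourier coefficient with $m=e_{a'}$ over a fundamental domain of the lattice. This gives
$$|v_j|\,e^{-3DM}\,\big|e^{\iota(V\beta)_{a'}}-1\big|\le Ce^{-M^2}.$$
So $V\beta$ is within $e^{-M^2/2}$ of $2\pi\mathbb Z^4$, and hence of $2\pi e_a$. The four vectors $\beta$ determine $V^{-1}$, and therefore $W_j$, to accuracy $\delta$. ∎

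## D Proof of Theorem 2

Reordering or negating input vectors permutes or reflects the cube, which preserves tameness. We first work with the exact $W$.

Let $\mathcal P_n$ be the span of the monomials that involve at most two units of $J$ and have degree at most $n$ in each variable. Sup norms are taken over the whole cube. Derivatives in $x$ act on these polynomials through $\partial_{u_a}=p_a(1-p_a)\partial_{p_a}$.

**Tests.** For each set of at most two units, let $S$ be the span of their input vectors. Take a grid of mesh $n^{-C}$ in the ball of radius $C\log n$ in $S$. At each grid point centre a Gaussian density $q$, with standard deviation $n^{-C}$ along $S$ and $1$ along $S^\perp$.

The tests are the functions $\psi=\partial^\beta q/\gamma_d$ with $|\beta|\le2\ell$. There are at most $(Nn)^C$ of them, and
$$\|\psi\|_1\le(Nn)^C,\qquad\|\psi\|_2\le(Nn)^Ce^{C\log^2n}.$$

**Lemma 4.** *Every $G\in\mathcal P_n$ satisfies $\|G\|_\infty\le(Nn)^C\eta$, where $\eta=\max_\psi|\mathbb E[\psi\,G(\sigma(Wx))]|$.*

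*Proof.* First let $Q$ be a polynomial in the gates of two units, of degree at most $n+2\ell$ in each variable. By Markov's inequality it is $Cn^2\|Q\|_\infty$-Lipschitz. By Assumption 2(a), the images of the grid points are $n^{-3}/C$-dense in the cube of these units. Hence some $q$ satisfies
$$\Big|\int Q(\sigma(Wx))\,q(x)\,dx\Big|\ge\|Q\|_\infty/2.\tag{7}$$

*Isolation.* Write $G=\sum_\Gamma G_\Gamma$, where $G_\Gamma$ collects the monomials whose set of variables is exactly $\Gamma$. Let $A_j$ be a dual tensor with $\langle A_j,(w_j^a)^{\otimes\ell}\rangle=1$ for all four $a$, and with $\|A_j\|\le C/\lambda$.

For $j\ne j'$, the operator $\mathcal D=A_j(\partial)A_{j'}(\partial)$ annihilates $G_\Gamma$ unless $\Gamma$ meets both units. So $\mathcal DG$ involves only these two units. By (7) and integration by parts, $\|\mathcal DG\|_\infty\le N^C\eta$. The operator $\mathcal D$ preserves the variable set of each monomial that it does not annihilate. Inclusion–exclusion therefore gives $\|\mathcal DG_\Gamma\|_\infty\le N^C\eta$.

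*Inversion.* We claim that, if $\Gamma$ meets both units,
$$\|G_\Gamma\|_\infty\le n^C\|\mathcal DG_\Gamma\|_\infty.\tag{8}$$
Normalize $\|G_\Gamma\|_\infty=1$, and let $\chi=(\prod_{a\in\Gamma}\partial_{u_a})\,G_\Gamma(\sigma(u))$ on $\mathbb R^\Gamma$. Integrating $\chi$ from $-\infty$ in every variable returns $G_\Gamma\circ\sigma$, so $\|\chi\|_1\ge1$.

By Markov's inequality, $\chi$ and its derivatives of bounded order are at most $n^Ce^{-\|u\|_1}$. Thus $\hat\chi$ is $n^C$-Lipschitz and at most $n^C(1+\|\nu\|)^{-20}$. Since $|\Gamma|\le8$,
$$1\le\|\chi\|_1\le n^C\|\chi\|_\infty^{1/2},\qquad \|\chi\|_\infty\le\|\hat\chi\|_1\le n^C\|\hat\chi\|_\infty^{1/2}.$$
It follows that $|\hat\chi|\ge n^{-C}$ on some ball of radius $n^{-C}$.

On $\mathbb R^\Gamma$, the symbol of $\mathcal D$ is a product of two forms of degree $\ell$. Each has a coefficient of modulus $1$, so the product has coefficient norm at least $1/C$. Top-degree coefficients are unchanged by translation, so the symbol reaches magnitude $n^{-C}$ somewhere on that ball. Hence
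$$n^{-C}\le\|\widehat{\mathcal D\chi}\|_\infty\le\|\mathcal D\chi\|_1\le n^C\|\mathcal DG_\Gamma\|_\infty,$$
where the last step uses Markov's inequality again. This proves (8).

All two-unit parts of $G$ are now bounded by $(Nn)^C\eta$. Subtracting them changes each test value by at most $(Nn)^C\eta$. The same argument with $\mathcal D=A_j(\partial)$ bounds the one-unit parts. A test with $\beta=0$ then bounds the constant. ∎

**Construction.** By Markov's inequality, $\mathcal L$ has norm at most $n^C$ on $\mathcal P_n$. Lemma 4 and Hahn–Banach give a combination $\Lambda$ of tests that represents $\mathcal L$ exactly on $\mathcal P_n$, with coefficient $\ell_1$ norm at most $(Nn)^C$.

To compute such a combination, impose this norm bound and impose the equations on the product Chebyshev basis, within a small tolerance. This is a linear program of size $(Nn)^C$. Its entries $\pm\int q\,\partial^\beta[G(\sigma(Wx))]$ can be estimated by sampling from $q$.

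The entries are $(Nn)^C$-Lipschitz in the vectors defining $q$, and in those defining $G(\sigma(Wx))$. So the program built from a sufficiently accurate $\hat W$ is feasible. Any solution also satisfies the equations for the true $W$ within twice the tolerance.

**Error on tame functions.** Let $N_1\ge N/\delta$ also exceed a large constant, and put
$$R=C_1\sqrt{\log N_1},\qquad n=\lceil e^R\log^2N_1\rceil\le N_1 .$$
Then $\|\Lambda\|_2$ is polynomial in $N_1$. Moreover $\|\Lambda\|_1\le N_1^C$, **with an exponent that does not depend on $C_1$.** By linearity it suffices to obtain error $N_1^{-3}$ for one tame function.

On the event $\rho\le R$, truncate its Chebyshev series at degree $n$. The remainder and its first two derivatives are at most $N_1^Ce^{-\log^2N_1/C}$. The retained coefficients have $\ell_1$ norm at most $N_1^C$, so an inverse polynomial tolerance suffices.

On the event $\rho>R$, the error is at most $e^\rho\|\Lambda\|_1+Ce^{3\rho}$. Its contribution in $L^2(\omega)$ is at most $N_1^Ce^{-R^2/C}$, which is small enough for large $C_1$.

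Finally, clip $\Lambda$ at a polynomial level, as in Appendix A. ∎

## E Proof of Theorem 3

**Applying a probe to a label.** Let $Y$ be a label for $(v,v_0)$ at a time $t\ge T-L$. Let $J$ be the list from Theorem 1 with threshold $\theta$, and put
$$G_\omega=v_0+\sum_{j\in J}v_j\Psi_{\omega,j}.$$
The omitted units contribute at most $k\theta$. If $Y$ has accuracy $\delta_Y$, then Theorem 2 gives
$$\big\|\mathbb E[Y\Lambda(x_t)\mid\mathcal F_{t-1}]-\mathcal LG_\omega\big\|_2\le\delta+\|\Lambda\|_\infty(k\theta+\delta_Y).\tag{9}$$

The bound on $\|\Lambda\|_\infty$ does not depend on $J$, $\theta$ or $\delta_Y$. We can therefore make (9) smaller than any inverse polynomial. Whenever $\mathcal LG_\omega$ is a tame sum in $\sigma(Wx_{t-1})$ over known units, we can then apply a second probe at time $t-1$.

**Identifying the gates.** Let $j$ be a unit listed by Theorem 1 at threshold $\lambda$, so that $|v_j|\ge\lambda^2/C$. Evaluate at a vertex at time $t$ and at a vertex at time $t-1$. Vary only the coordinates of unit $j$, and keep the others fixed.

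Lemma 1 and its proof show that the second probe applies. The expectations form the table
$$\text{const}+v_j\,o\;\mathbb E\tanh\!\Big(f\,[f'c_{t-2,j}+i'(2g'-1)]+i(2g-1)\Big),$$
where primes refer to time $t-1$. We do not yet know which coordinate is which gate, or which end of it is $1$. Three comparisons settle this.

1. The entry depends on the primed vertex exactly when $o=f=1$. This identifies the pair $\{o,f\}$ and its orientations.
2. The table is constant on the facet $o=0$, but not on the facet $f=0$. This separates $o$ from $f$.
3. On the face $o=1,f=0$, the entries minus that constant are $v_j\tanh(i(2g-1))$. This identifies $i$ with its orientation, and then $g$.

Each comparison distinguishes an exact equality from a gap of at least $|v_j|\tanh1$. The orientation of $g$ is the sign symmetry of the unit, so we fix it arbitrarily. The third comparison then also gives $v_j$.

**New labels.** Apply $\mathcal I$ along the following edges of unit $j$.

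| Edge $a$ | Fixed gates | $\phi_a(p)$ |
|---|---|---|
| $o$ | $i=g=1,\ f=0$ | $p\tanh1$ |
| $i$ | $g=o=1,\ f=0$ | $\tanh p$ |
| $g$ | $i=o=1,\ f=0$ | $\tanh(2p-1)$ |
| $f$ | $i=0,\ g=o=1$ | $\tanh(p\,c_{t-1,j})$ |

By (2),
$$\mathcal LG_\omega=v_j\big[\mathcal I(\phi_a)+(\phi_a(1)-\phi_a(0))\,s^a_{t,j}\big].\tag{10}$$
For $a\ne f$, the function $\phi_a$ is known and $\phi_a(1)-\phi_a(0)\ge\tanh1$. An affine rescaling of $Y\Lambda(x_t)$ is therefore a label for $(U_j^a,b_j^a)$ at time $t-1$.

**Finding every unit.** In round $n$, apply this procedure to the current labels at time $T-n$. Process each unit the first time it is listed at threshold $\lambda$. By induction along the sequences in Assumption 4, every unit is processed by round $L$. All input weights are then known, with their gates identified.

**Reading the remaining weights.** By Lemma 1, (10) is a tame sum in $\sigma(Wx_{t-1})$ for all four gates. For $a=f$ it equals
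$$v_j\Big[\mathcal I(\phi_f)+\tanh(c_{t-1,j})\Big(b_j^f+\sum_{j'}U^f_{j,j'}h_{t-1,j'}\Big)\Big].$$
This is the reason Theorem 2 allows pairs of units.

Apply a second probe, now over all $k$ units. Use the vertex at which every unit has $f=0$ and $i=g=1$, and the vector of output gates is $o\in\{0,e_1,\dots,e_k\}$. There every cell equals $1$ and $h_{t-1}=\tanh(1)\,o$, whatever the earlier state.

Thus (10) becomes a known invertible affine function of
$$b_j^a+\tanh(1)\langle U_j^a,o\rangle .$$
This yields $b_j^a$ and every entry of $U_j^a$. The same vertices at time $T$, applied to $y$, yield $v$ and $v_0$.

**Cost.** Fix all accuracies in advance, starting from the last round. Each round multiplies the exponent of the required accuracy by a constant, and there are $L+1$ rounds. There are $O(k)$ labels and $O(k^2)$ probe evaluations. Each uses fresh samples and has arbitrarily small inverse polynomial failure probability. Only $x_{T-L-1},\dots,x_T$ and $y$ are used. ∎

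## F Remaining claims of Section 3

**Proposition 1(a).** Assumption 2(a) fails for a given pair with probability $e^{-\Omega(d)}$.

For 2(b), let $\Pi$ project on the sum in that assumption. It has rank at most $Ck^2$ and is independent of $S_j$. The projector $P_j$ is at most $C$ times the average of $e^{\otimes\ell}(e^{\otimes\ell})^\top$ over unit vectors $e\in S_j$.

For $e$ uniform on the sphere and $B$ symmetric, expanding over pairings gives
$$\mathbb E\langle B,e^{\otimes\ell}\rangle^2\le Cd^{-\ell/2}\|B\|^2,$$
because each pairing contributes at most $d^{\ell/2}\|B\|^2/d^\ell$. Hence $\mathbb E\,\mathrm{tr}(\Pi P_j)\le Ck^2d^{-\ell/2}$. By Markov's inequality and a union bound, some $j$ has $\|\Pi P_j\|^2>3/4$ with probability at most $Ck^3d^{-\ell/2}=o(1)$.

**Proposition 1(b).** We have $|s^a_{t,j}|\le B$. Also
$$|c_{t,j}|\le\bar f_t\,|c_{t-1,j}|+1,\qquad \bar f_t=\sigma(\langle w_j^f,x_t\rangle+B).$$
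The $\bar f_t$ are i.i.d. with mean at most $1-\beta$, where $\beta=\beta(B)>0$. So $\|\bar f_t\|_m\le1-\beta/m$, and by induction $\|c_{t,j}\|_m\le m/\beta$ for all $m\ge1$. The cells are therefore uniformly sub-exponential, which implies Assumption 3. ∎

**One trajectory.** Suppose each sample satisfies Assumptions 1 and 3 conditionally on the earlier samples. By Chebyshev's inequality for martingales, batch averages concentrate around their expectations under the average conditional law. That law again satisfies both assumptions. Every step above is correct for every such law, so independence is unnecessary.

In the setting of Proposition 1(b), cut a trajectory of length $n$ into windows spaced $C\log^2n$ apart. Given the previous window, the cells in the next one satisfy $|c_{t,j}|\le Z+nQ$. Here $\|Z\|_m\le m/\beta$, and $Q\le1$ is a product of the $\bar f$'s with
$$\Pr(nQ>1)\le n(1-\beta)^{C\log^2n}.$$
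For large $C$ and $K$ this outweighs the factor $\exp(O(\log^2n)/K^2)$. So Assumption 3 holds conditionally.

**Dependence on $L$.** Take a chain of $L+1$ units with orthonormal input vectors, $v=e_1$, $U^g_{j,j+1}=\lambda$, and no other recurrent weights. Use a zero initial state, $T=L+2$, and standard Gaussian noise.

Changing a bias of the last unit by $1$ changes the noiseless label by at most $C\lambda^L$ on every input. The two sample laws therefore have Kullback–Leibler divergence at most $C\lambda^{2L}$. Distinguishing them requires $\Omega(\lambda^{-2L})$ samples. ∎
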